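# Two-Sided Sample Size Collapse for Lossless Anti-Distillation Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless Anti-Distillation Sampling (LADS; Diao et al., 2026) defends a generative model by reusing noise across accounts. For $K$ accounts, $T$ queries per account and $N$ semantic buckets, its guarantee is an upper bound on the generalization gap with effective sample size $NT$. We replace this guarantee by a two-sided one. For i.i.d. queries, ideal seeds and any bounded loss class, the expected gap is within a factor of 4 of a stratified Rademacher complexity on at most $T+N$ points. The upper bound carries one additive remainder, a constant times the worst-case Rademacher complexity at sample size $KT$. No Lipschitz assumption is needed. If the class has complexity $O(m^{-1/2})$ and some loss varies with the shared noise in every bucket, the gap has order $\min\{KT,n_*\}^{-1/2}$ for an explicit $n_*\in[T,T+N]$. The $NT$ bound, which was derived for a balanced query schedule, fails for i.i.d. queries. We also prove minimax bounds for estimating the teacher's risks by any procedure, over teacher classes closed under reparameterizing atomless noise. In that problem, i.i.d. queries are worth $O(T+N\log(2K))$ samples, and adaptive queries are worth $O(NT)$.

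## 1 Introduction

A model served through an API can be imitated by anyone who collects enough of its answers. Rate limits restrict a single account, but a distiller can open many. The provider would like those extra accounts to be of little use, without changing what an ordinary user sees.

LADS (Diao et al., 2026) was designed for this purpose. It sorts queries into semantic buckets and answers every account's $s$-th query in bucket $j$ with the same noise. Each account sees independent samples from the teacher, while the pooled data are dependent. The main theorem of Diao et al. bounds the generalization gap from above by a term of order $(NT)^{-1/2}$ plus two bias terms. They conclude that LADS is effective when $K\gg N$.

That theorem leaves the strength of the defense undetermined. Showing that a distiller is hindered requires a lower bound on its error. The value $NT$ comes from a query schedule that i.i.d. queries almost never produce. The theorem also concerns only the unweighted empirical risk, although a distiller can reweight its data. We address all three points, assuming throughout that losses are bounded and that distinct seeds give independent noise.

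**Two-Sided Guarantee for LADS.** Suppose the queries are i.i.d. and bucket $j$ has probability $\mu_j$. Theorem 2 shows that the gap is governed, from above and below, by a sample with $\lceil T\mu_j\rceil$ noise values in bucket $j$. This sample has at most $T+N$ points, whatever the value of $K$. The remainder in the upper bound is $20\overline{\mathfrak R}_{KT}$, where $\overline{\mathfrak R}$ is the worst-case Rademacher complexity. It does not depend on the number or the radius of the buckets. For classes with the usual $m^{-1/2}$ complexity and losses that vary with the shared noise, the defense therefore takes effect once $K\gg 1+N/T$ (Corollary 3).

**Guarantee Against Arbitrary Distillers.** Theorem 4 bounds the minimax error of any procedure that estimates the teacher's risks. It assumes atomless noise and a teacher class closed under reparameterizing that noise. With i.i.d. queries, the best procedure extracts $O(T\mu_j+\log(2K))$ samples from bucket $j$. With adaptive queries it extracts $O(T)$. Both lower bounds are attained up to constant factors and explicit remainders, the second when $K\ge2N$.

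## 2 Related Work

**Lossless anti-distillation.** The closest work is Diao et al. (2026). The sampler, the threat model and the decomposition of the data into bucket-depth cells are theirs. Their Appendix E.7 gives an upper bound in terms of the random cell weights, which they evaluate only for balanced weights. We know of no earlier lower bound for conditional LADS.

**Other defenses and their limits.** Orekondy et al. (2020) and Savani et al. (2025) alter the teacher's outputs. Libon et al. (2026) examine how such defenses fare as the attacker's resources change, and Khilar (2026) studies the limits of detecting distributed campaigns. Ghazi et al. (2027) show that an accurate server for a finite model class cannot stop a computationally unbounded client with enough queries. Our results are consistent with theirs, since we limit only the gain from additional accounts at a fixed $T$.

**Generalization under dependence.** Averaging over independent subsamples (Hoeffding, 1963; Janson, 2004) leads to fractional Rademacher bounds (Usunier et al., 2005; see the survey of Zhang and Amini, 2022). Our warm-up is an instance of this method. Young (2026) proves upper and lower effective-sample-size bounds for spatial data. Our quantity $n_*$ is an effective sample size in the sense of Kish (1965).

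**Proof techniques.** To remove $N$ from the remainder, we adapt to product measures the semigroup argument by which Ivanisvili, van Handel and Volberg (2020) solved Enflo's problem. We use the pointwise form in their Remark 2.2, whose direct proof they credit to Jingbo Liu. Repeating points to simulate weights is a standard device in the theory of Rademacher type. The minimax lower bound follows the classical argument from unobserved points (Devroye et al., 1996).

## 3 Method

We fix the model, give a short warm-up, and then state the results for the empirical risk and for arbitrary distillers.

### 3.1 Problem Definition, Notation and Motivation

Let $\mathcal Q$ be the query space of the task and $P$ its query law. The teacher returns $x=G(q,\epsilon)\in\mathcal X$, where $\epsilon\sim\nu$. A map $h:\mathcal Q\to[N]$ assigns buckets. Bucket $j$ has mass $\mu_j>0$ and conditional query law $P_j$.

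**Definition of the sampler.** LADS answers an account's $s$-th query in bucket $j$ using the noise $\epsilon_{j,s}$. We call $(j,s)$ a *cell*, $s$ its *depth*, and the array $(\epsilon_{j,s})$ the *seed table*. Following Diao et al., we treat the pseudorandom generator as ideal: the table is private, its entries are i.i.d. from $\nu$, and it is independent of the distiller's randomness.

**Definition of the distiller.** Each of $K$ accounts submits $T$ queries $q_{t,k}$ and receives responses $x_{t,k}$. Except in the adaptive part of Theorem 4, the queries are i.i.d. from $P$. The loss $\ell(\theta;q,x)$ lies in $[0,B]$, and we take $\Theta$ countable to avoid measurability issues. We regard functions of $\theta$ as vectors, with $\|v\|=\sup_\theta|v(\theta)|$. Define

$$
F(q,\epsilon)=\ell(\cdot\,;q,G(q,\epsilon)),\qquad
\mathcal E=\mathbb E_{P\otimes\nu}F,\qquad
L=\frac1{KT}\sum_{k,t}\ell(\cdot\,;q_{t,k},x_{t,k}).
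$$

The generalization gap is $\Delta=\|L-\mathcal E\|$. With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is

$$
\overline{\mathfrak R}_m=\sup_{z_1,\dots,z_m\in\mathcal Q\times\mathcal X}\frac1m\,\mathbb E\Big\|\sum_{i=1}^m\sigma_i\,\ell(\cdot\,;z_i)\Big\|.
$$

The usual VC bounds, and norm-based bounds on bounded domains, give $\overline{\mathfrak R}_m\le C/\sqrt m$.

**The existing guarantee.** Diao et al. assume that every query is within distance $R$ of its bucket's center $c_j$, that $G$ is $L_G$-Lipschitz in $q$, and that $\ell$ is $L_\ell$-Lipschitz. These assumptions imply

$$
\|F(q,\epsilon)-F(c_{h(q)},\epsilon)\|\le\rho:=L_\ell(1+L_G)R\quad\text{for all }q,\epsilon. \tag{Lip}
$$

Their main theorem states that, with probability at least $1-2\delta$,

$$
\Delta\le 2\mathfrak R_{NT}+B\sqrt{\frac{\log(1/\delta)}{2NT}}+2\rho+BN\sqrt{\frac{\log(2N/\delta)}{2KT}}, \tag{1}
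$$

where $\mathfrak R_{NT}$ is an expected Rademacher complexity on $NT$ points.

The derivation in their Appendix E.8 takes each cell to hold a $1/(NT)$ fraction of the requests. The cells of depth $T$ then hold $K$ requests in total, so every account must spend its whole budget in one bucket. Under i.i.d. queries this has probability at most $(\sum_j\mu_j^T)^K$. Section 4.1 shows that (1) is false without this condition.

### 3.2 A Warm-up Case: The Limit of Any Lossless Sampler

The following standard observation gives a benchmark for every lossless defense.

> **Proposition 1 (Single-Account Ceiling).** Suppose that each account's $T$ query-response pairs are i.i.d. from the teacher's joint law, with arbitrary dependence across accounts. Then $\mathbb E\Delta\le2\overline{\mathfrak R}_T$.

*Proof.* The vector $L$ is the average of the $K$ single-account empirical risks. Apply the triangle inequality, and then symmetrize each term. ∎

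In this sense no lossless sampler can push the effective sample size below $T$. We next show that LADS comes within an additive $N$ of this limit.

### 3.3 Sample Size Collapse for Conditional Generation

Adding accounts averages out the queries within a cell, but it does not average out the noise. The part of the loss that survives is

$$
g_j(\epsilon)=\mathbb E_{q\sim P_j}F(q,\epsilon),\qquad b_j(\epsilon)=g_j(\epsilon)-\mathbb E_\nu g_j .
$$

For positive integers $m=(m_1,\dots,m_N)$, define the *shared-noise complexity*

$$
\mathfrak S(m)=\mathbb E\Big\|\sum_{j=1}^N\frac{\mu_j}{m_j}\sum_{s=1}^{m_j}\sigma_{j,s}\,b_j(\epsilon_{j,s})\Big\|.
$$

This is the Rademacher complexity of a stratified sample with $m_j$ noise values in bucket $j$. Put

$$
r_j=\lceil T\mu_j\rceil,\qquad n_*=\Big(\sum_j\frac{\mu_j^2}{r_j}\Big)^{-1}.
$$

The inequality $r_j\ge T\mu_j$ gives $n_*\ge T$, and Cauchy–Schwarz gives $n_*\le\sum_jr_j\le T+N$. For equal masses, $n_*=N\lceil T/N\rceil\ge(T+N)/2$.

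An account visits cell $(j,s)$ with probability $p_{j,s}=\Pr\{\mathrm{Bin}(T,\mu_j)\ge s\}$. Hence

$$
L_\infty:=\mathbb E[L\mid\text{table}]=\frac1T\sum_{j,s}p_{j,s}\,g_j(\epsilon_{j,s}),
$$

which does not depend on $K$.

> **Theorem 2 (Two-Sided Sample Size Collapse for LADS).** Assume i.i.d. queries, an ideal seed table and losses in $[0,B]$. Let $\eta=20\,\overline{\mathfrak R}_{KT}$. For every teacher, every bucket map and all $K,T,N\ge1$, the following hold.
>
> 1. For every fixed seed table, $\mathbb E\big[\|L-L_\infty\|\mid\text{table}\big]\le\eta$.
> 2. The expected gap satisfies
> $$\tfrac14\mathfrak S(r)\le\mathbb E\Delta\le4\mathfrak S(r)+\eta .$$
> 3. Let $\delta\in(0,1)$ and $\tau=B\sqrt{\log(1/\delta)}\,\big(n_*^{-1/2}+(KT)^{-1/2}\big)$. Each of the inequalities
> $$\Delta\ge\tfrac14\mathfrak S(r)-\tau,\qquad \Delta\le4\mathfrak S(r)+\eta+\tau$$
> holds with probability at least $1-2\delta$.
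>
> Under (Lip), all three statements also hold with $\eta=2\rho+7B\sqrt{N/(KT)}$.

The proof is in Appendix B. Part 1 says that additional accounts only bring the training objective closer to the fixed function $L_\infty$. Part 2 measures the error that remains.

The first choice of $\eta$ replaces both bias terms of (1) by a term of the order of the undefended bound. The second choice is useful when $\overline{\mathfrak R}_{KT}$ is large, and it lowers the factor $N\sqrt{\log N}$ in (1) to $\sqrt N$.

To read off rates, we measure how strongly the loss depends on the shared noise:

$$
\gamma_j(\theta)=\mathbb E_\nu|b_j(\epsilon)(\theta)|,\qquad
\gamma=\sup_\theta\sum_j\mu_j\gamma_j(\theta),\qquad
\gamma_0=\sup_\theta\min_j\gamma_j(\theta).
$$

Some such quantity is necessary, because LADS has no effect on a deterministic teacher.

> **Corollary 3 (Effective Sample Size).** Under the assumptions of Theorem 2, the following hold.
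>
> 1. For every loss class,
> $$\frac{\gamma}{6\sqrt{\min\{KT,\,T+N\}}}\le\mathbb E\Delta\le24\,\overline{\mathfrak R}_{\lfloor n_*\rfloor}+20\,\overline{\mathfrak R}_{KT}.$$
> 2. If $\overline{\mathfrak R}_m\le C/\sqrt m$ for all $m$, then
> $$\frac{\gamma_0}{6\sqrt{\min\{KT,n_*\}}}\le\mathbb E\Delta\le\frac{54\,C}{\sqrt{\min\{KT,n_*\}}}.$$
> 3. Under (Lip), $\gamma$ and $\gamma_0$ change by at most $\rho$ if $g_j(\epsilon)$ is replaced by $F(c_j,\epsilon)$ in their definitions.
> 4. If $h'$ refines $h$ and every bucket of $h'$ has mass at least $1/T$, then the value of $\mathfrak S(r)$ for $h'$ is at least half of its value for $h$.

The proof is in Appendix C. When $\overline{\mathfrak R}_m\le C/\sqrt m$, the undefended expected gap is at most $2C/\sqrt{KT}$. LADS therefore multiplies the expected gap by at least

$$
\frac{\gamma}{12C}\sqrt{\frac{KT}{T+N}} .
$$

If also $N\le T$, then Proposition 1 shows that no lossless sampler exceeds the expected gap of LADS by more than a factor $O(C/\gamma)$.

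**Choosing the buckets.** Bound (1) suggests that every additional bucket weakens the defense. For i.i.d. queries, part 4 shows that the provider can refine buckets down to mass $1/T$ and lose at most a factor of 2 in $\mathfrak S(r)$. By part 3, the radius affects the lower bound only through its numerator.

### 3.4 Sample Size Collapse for Arbitrary Distillers

A large gap for $L$ does not rule out a better use of the data. We now let the distiller output any estimate $\widehat{\mathcal E}$ of the risk vector $\mathcal E_G$ of an unknown teacher $G\in\mathcal G$. The distiller knows $P$, $h$, $\nu$ and $\mathcal G$, and has unlimited computation. Define

$$
\mathfrak M=\inf_{\text{distillers}}\ \sup_{G\in\mathcal G}\ \mathbb E\|\widehat{\mathcal E}-\mathcal E_G\|.
$$

Any generative student $\widehat G$ provides the estimate $\mathcal E_{\widehat G}$. Its error is then the integral probability metric between student and teacher, with the losses as test functions.

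Write $\mathfrak M_{\rm iid}$ for the value with i.i.d. queries. Write $\mathfrak M_{\rm ad}$ for the value when each query, and the account that sends it, may depend on all previous responses. Each account is still limited to $T$ queries.

We call $\mathcal G$ *closed* if, for every $G\in\mathcal G$ and all measurable self-maps $\varphi_1,\dots,\varphi_N$ of the noise space, the teacher $G(q,\varphi_{h(q)}(\epsilon))$ belongs to $\mathcal G$. One example is the class of teachers that are $L_G$-Lipschitz in $q$ within each bucket, for every noise value. Another is the set of all such reparameterizations of a single teacher.

Let $\mathfrak S_{\mathcal G}$ and $\gamma_{\mathcal G}$ be the suprema of $\mathfrak S$ and $\gamma$ over $\mathcal G$. Set

$$
\kappa=\max\{2,K^{1/4}\},\qquad d_j=\max\{s\in[T]:p_{j,s}\ge p_{j,1}/\kappa\},\qquad \mathbf T=(T,\dots,T).
$$

> **Theorem 4 (Minimax Sample Size Collapse).** Assume an ideal seed table and losses in $[0,B]$. Let $\nu$ be atomless and let $\mathcal G$ be closed.
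>
> 1. We have $T\mu_j/2\le d_j\le2T\mu_j+2+\frac14\log K$, and
> $$\tfrac1{48}\mathfrak S_{\mathcal G}(d)\le\mathfrak M_{\rm iid}\le2\mathfrak S_{\mathcal G}(d)+40\kappa\,\overline{\mathfrak R}_{KT}.$$
> 2. For every $K$, $\mathfrak M_{\rm ad}\ge\frac18\mathfrak S_{\mathcal G}(\mathbf T)$. If $K\ge2N$, then $\mathfrak M_{\rm ad}\le2\mathfrak S_{\mathcal G}(\mathbf T)+4\overline{\mathfrak R}_{KT}$.
>
> In particular,
> $$\mathfrak M_{\rm iid}\ge\frac{\gamma_{\mathcal G}}{96\sqrt{T+N+\frac18N\log K}},\qquad \mathfrak M_{\rm ad}\ge\frac{\gamma_{\mathcal G}}{12\sqrt{NT}}.$$

The proof is in Appendix D. If $\overline{\mathfrak R}_m\le C/\sqrt m$, the remainder in part 1 is $O(CK^{-1/4}T^{-1/2})$. The two sides of each part agree up to constants once the remainder falls below the main term. The same complexity $\mathfrak S$ thus describes three distillers:

| Distiller | Noise values in bucket $j$ | Total |
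|---|---|---|
| i.i.d. queries, empirical risk | $\lceil T\mu_j\rceil$ | at most $T+N$ |
| i.i.d. queries, any procedure | $d_j$ | $O(T+N\log(2K))$ |
| adaptive queries, $K\ge2N$ | $T$ | $NT$ |

The last row is attained by devoting each account to one bucket, an attack that Diao et al. describe informally. So $NT$ is the correct count for a distiller who knows and exploits the bucket map.

**The role of closedness.** Theorem 4 needs some assumption on $\mathcal G$. If the teacher is known to be $x=\vartheta q+\epsilon$ with $\vartheta,q\in\mathbb R$, then two different queries in one cell reveal $\vartheta$ exactly.

## 4 Examples

The examples in this section are analytical. We report no experiments.

### 4.1 A Fair Coin

This example shows that (1) fails for i.i.d. queries. Let $N=T>1024$, and let $P$ be uniform on $N$ queries, one per bucket. Let $G(q,\epsilon)=\epsilon$ be a fair bit, and take the single loss $\ell=x$. Then $R=0$, $B=1$ and $\mathfrak R_{NT}\le1/T$. With $\delta=1/20$ and $K$ large, (1) would give $\Delta\le4/T$ with probability at least $0.9$.

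However, $X=L_\infty-\mathcal E$ has the law of $\frac1{2T}\sum_{j,s}p_{j,s}\sigma_{j,s}$. Since $p_{j,1}\ge1/2$, we have $\mathbb EX^2\ge1/(16T)$. Also $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives

$$
\Pr\Big\{|X|\ge\frac1{8\sqrt T}\Big\}\ge\frac3{16}.
$$

By Theorem 2, $L\to L_\infty$ in probability as $K\to\infty$. Because $1/(8\sqrt T)>4/T$ and $3/16>0.1$, this contradicts (1).

### 4.2 Image Generation with Partial Coupling

In their image experiments, Diao et al. use the noise $\sqrt\alpha\,\epsilon_{j,s}+\sqrt{1-\alpha}\,\zeta$, where $\zeta$ is a fresh Gaussian. They also randomize the bucket label. They leave the analysis of partial coupling to be done case by case.

Theorem 2 covers both variants, because it needs no continuity in $q$. Treat the triple of query, fresh noise and randomized label $\tilde h$ as the query. These triples are i.i.d., and $\overline{\mathfrak R}_m$ is unchanged. The theorem then holds with $\eta=20\overline{\mathfrak R}_{KT}$, $\mu_j=\Pr\{\tilde h=j\}$ and

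$$
g_j(\epsilon)=\mathbb E\big[F(q,\sqrt\alpha\,\epsilon+\sqrt{1-\alpha}\,\zeta)\mid\tilde h=j\big].
$$

Their experiment has $K=50$ and $T=20{,}000$, with four ImageNet classes per bucket, so $N=250$. Here $NT=5\times10^6$ exceeds $KT=10^6$, and (1) predicts no collapse. For uniform i.i.d. class queries, $n_*=20{,}000$, a fifty-fold reduction. This agrees qualitatively with the degradation they report, although our constants are too large to certify it at $K=50$.

## 5 Conclusion and Future Work

For i.i.d. queries, ideal seeds and bounded losses, the generalization gap under LADS is governed by at most $T+N$ noise values, up to a remainder of the order of the worst-case undefended bound. Over closed teacher classes with atomless noise, better estimation raises this count only to $O(T+N\log(2K))$, and adaptive querying raises it only to $O(NT)$.

Our lower bounds concern the uniform gap and the minimax estimation error. They do not bound the test loss of a particular trained network. It also remains open whether another lossless sampler can do better than LADS when $N\gg T$.

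## Appendix A. Weighted Rademacher Sums

### A.1 Standard Facts

**(F1) Symmetrization** (Ledoux and Talagrand, 1991). For independent bounded random vectors $V_i$ and any fixed $y$,

$$
\mathbb E\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|\le2\,\mathbb E\Big\|\sum_i\sigma_iV_i\Big\|,\qquad
\mathbb E\Big\|\sum_i\sigma_i(V_i-\mathbb EV_i)\Big\|\le2\,\mathbb E\Big\|\sum_iV_i-y\Big\|.
$$

Indeed, with independent copies $V_i'$, both left sides are at most $\mathbb E\|\sum_i(V_i-V_i')\|=\mathbb E\|\sum_i\sigma_i(V_i-V_i')\|$.

**(F2) Khintchine's inequality** (Szarek, 1976). For real $a_i$, $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.

**(F3) Bounded differences** (McDiarmid, 1989). If a function $H$ of independent variables changes by at most $a_i$ when variable $i$ changes, then $\log\mathbb Ee^{z(H-\mathbb EH)}\le z^2\sum_ia_i^2/8$ for all real $z$.

**(F4) Monotonicity.** For independent centered vectors $Y_i$, the map $w\mapsto\mathbb E\|\sum_iw_iY_i\|$ is convex. By Jensen's inequality, setting a coordinate to zero cannot increase it. It is therefore nondecreasing in each $w_i\ge0$.

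**(F5) Rounding.** For an integer $m$, a vector with entries in $[0,1]$ and sum at most $m$ is a convex combination of $0/1$ vectors with at most $m$ ones.

### A.2 Sums of Admissible Vectors

Write $\phi(m)=m\overline{\mathfrak R}_m$ and $\phi(0)=0$. By (F4), $\phi$ is nondecreasing. Call a vector *admissible* if it equals $\int\ell(\cdot\,;z)\,\pi(dz)$ for a nonnegative measure $\pi$ of mass at most one. The admissible vectors form a convex subset of $[0,B]^\Theta$ that contains $0$, $F(q,\epsilon)$, $g_j(\epsilon)$ and $\mathbb Eg_j$.

> **Lemma 5.** Let $v_1,\dots,v_m$ be admissible, and let $n$ be a positive integer.
>
> 1. $\mathbb E\|\sum_i\sigma_iv_i\|\le\phi(m)$.
> 2. If all $a_i\ge1$ and $\sum_ia_i^2\le n$, then $\mathbb E\|\sum_i\sigma_ia_iv_i\|\le2\phi(n)$. In particular, $\phi(m)\le2\sqrt{m/n}\,\phi(n)$ for $m\le n$.
> 3. If all $a_i\ge0$, $\sum_ia_i\le n$ and $\sum_ia_i^2\le n$, then $\mathbb E\|\sum_i\sigma_ia_iv_i\|\le3\phi(n)$.

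*Proof.* Each $v_i$ is the mean of a random vector that is either $0$ or of the form $\ell(\cdot\,;z)$. Jensen's inequality and the monotonicity of $\phi$ give part 1.

For part 2, repeat $v_i$ exactly $k_i=\lfloor a_i^2\rfloor\ge a_i^2/2$ times, and let $S_i$ be the sum of its $k_i$ signs. By (F2), $\mathbb E|S_i|\ge a_i/2$. The $S_i$ are independent and symmetric, so part 1, Jensen's inequality and (F4) give

$$
\phi(n)\ge\mathbb E\Big\|\sum_i\sigma_i|S_i|v_i\Big\|\ge\frac12\,\mathbb E\Big\|\sum_i\sigma_ia_iv_i\Big\|.
$$

The special case follows by taking $a_i=\sqrt{n/m}$.

For part 3, the terms with $a_i\ge1$ contribute at most $2\phi(n)$ by part 2. The others contribute at most $\phi(n)$ by (F5) and part 1. ∎

### A.3 Comparison of Cell Weights

For finitely supported weights $w_{j,s}\ge0$, define

$$
\Psi(w)=\mathbb E\Big\|\sum_{j,s}w_{j,s}\,\sigma_{j,s}\,b_j(\epsilon_{j,s})\Big\|.
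$$

Then $\mathfrak S(m)=\Psi(u^m)$, where $u^m_{j,s}=(\mu_j/m_j)\mathbf 1\{s\le m_j\}$. The function $\Psi$ is positively homogeneous and invariant under permuting depths within each bucket. By (F4), it is convex and monotone.

> **Lemma 6.** Let $c>0$.
>
> 1. If $\sum_{s\le m_j}w_{j,s}\ge c\mu_j$ for all $j$, then $\Psi(w)\ge c\,\mathfrak S(m)$.
> 2. If $w_{j,s}\le c\mu_j/m_j$ and $\sum_sw_{j,s}\le c\mu_j$ for all $j$ and $s$, then $\Psi(w)\le c\,\mathfrak S(m)$.
> 3. If $w$ has at most $D$ nonzero entries, then for every $\theta$,
> $$\Psi(w)\ge\Big(\frac12\sum_{j,s}w_{j,s}^2\gamma_j(\theta)^2\Big)^{1/2}\ge\frac1{\sqrt{2D}}\sum_{j,s}w_{j,s}\gamma_j(\theta).$$

*Proof.* For part 1, delete the entries with $s>m_j$ and average over permutations of the remaining depths. Neither step increases $\Psi$, and the result dominates $cu^m$.

For part 2, apply (F5) in each bucket to the numbers $w_{j,s}m_j/(c\mu_j)$. This writes $w$ as a convex combination of arrays, each dominated by a within-bucket permutation of $cu^m$.

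For part 3, keep only coordinate $\theta$ and apply (F2) conditionally on the table. Jensen's inequality for the Euclidean norm gives the first inequality. Cauchy–Schwarz gives the second. ∎

## Appendix B. Proof of Theorem 2

### B.1 Symmetrization for a Nonlinear Statistic

The depth of a request depends on the earlier requests of its account. So even for a fixed table, the terms of $L$ are dependent. The next lemma handles this dependence.

> **Lemma 7.** Let $J=(J_1,\dots,J_n)$ have independent coordinates in $[N]$, and let $\psi$ be a bounded vector-valued function on $[N]^n$. Suppose that $\psi(x)-\psi(x')$ is a difference of two admissible vectors whenever $x$ and $x'$ differ in one coordinate. Then
> $$\mathbb E\|\psi(J)-\mathbb E\psi(J)\|\le18\,\phi(n).$$

*Proof.* **Step 1: An interpolation identity.** Let $E_i$ integrate out coordinate $i$, and put $D_i=I-E_i$. These operators commute, and $E_iD_i=0$. The product $\prod_i(I-uD_i)$ is the identity at $u=0$ and the full expectation at $u=1$. Differentiating in $u$ gives

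$$
\psi(x)-\mathbb E\psi(J)=\int_0^1\sum_i\Big[\prod_{l\ne i}(I-uD_l)\,D_i\psi\Big](x)\,du .
$$

Let $\xi_i$ be independent Bernoulli$(u)$ variables. Form $x^u$ from $x$ by resampling each coordinate with $\xi_i=1$ from the law of $J_i$.

Given $\xi_i=0$, the mean of $(D_i\psi)(x^u)$ is the $i$-th summand above. Given $\xi_i=1$, the mean is zero, because $E_iD_i=0$. Therefore

$$
\psi(x)-\mathbb E\psi(J)=\int_0^1\mathbb E\Big[\sum_i(u-\xi_i)(D_i\psi)(x^u)\Big]\frac{du}{u(1-u)} .
$$

Now put $x=J$. For every value of $\xi$, the conditional law of $J^u$ is the law of $J$. Hence $J^u$ is independent of $\xi$, and

$$
\mathbb E\|\psi(J)-\mathbb E\psi(J)\|\le\int_0^1\mathbb E\Big\|\sum_i(u-\xi_i)(D_i\psi)(J)\Big\|\frac{du}{u(1-u)}, \tag{2}
$$

where $J$ and $\xi$ are independent.

**Step 2: Bounding the integrand.** Fix $J$. By convexity of the admissible set, $(D_i\psi)(J)=v_i-v_i'$ with $v_i$ and $v_i'$ admissible.

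Let $\xi'$ be an independent copy of $\xi$. The number $M$ of indices with $\xi_i\ne\xi_i'$ has mean $2nu(1-u)$. Given this index set, the nonzero differences $\xi_i'-\xi_i$ are independent uniform signs. Jensen's inequality and Lemma 5 give

$$
\mathbb E\Big\|\sum_i(u-\xi_i)v_i\Big\|\le\mathbb E\Big\|\sum_i(\xi_i'-\xi_i)v_i\Big\|\le\mathbb E\phi(M)\le2\sqrt{2u(1-u)}\,\phi(n).
$$

The same bound holds for the $v_i'$. Since $\int_0^1(u(1-u))^{-1/2}du=\pi$, the right side of (2) is at most $4\sqrt2\,\pi\,\phi(n)\le18\phi(n)$. ∎

### B.2 Uniform Convergence for a Fixed Seed Table

We allow weights on the cells, since Theorem 4 will need them.

> **Lemma 8.** Fix the seed table and numbers $a_{j,s}\in[0,1]$. Let the $n=KT$ queries be i.i.d., and let $Z$ be the sum over all requests of $a_{j,s}F(q,\epsilon_{j,s})$, where $q$ is the request's query and $(j,s)$ is its cell. Then
> $$\mathbb E\|Z-\mathbb EZ\|\le20\,\phi(n).$$
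> Moreover, for every fixed bounded $y$, the variable $W=\|Z-y\|$ satisfies $\Pr\{\pm(W-\mathbb EW)>B\sqrt{n\log(1/\delta)}\}\le\delta$ for each sign.

*Proof.* **Step 1: Expectation.** Let $J$ list the $n$ bucket labels, and let $n_{k,j}$ count the queries of account $k$ in bucket $j$. Given $J$, the cells are fixed and the queries are independent with laws $P_j$. Thus

$$
\psi(J):=\mathbb E[Z\mid J]=\sum_k\sum_j\sum_{s\le n_{k,j}}a_{j,s}\,g_j(\epsilon_{j,s}).
$$

By (F1) and Lemma 5, $\mathbb E\|Z-\psi(J)\|\le2\phi(n)$.

Change one label of account $k$ from $j$ to $j'\ne j$. Many later requests may change depth. However, the set of cells visited by that account only loses $(j,n_{k,j})$ and gains $(j',n_{k,j'}+1)$. So $\psi$ changes by a difference of two admissible vectors. Lemma 7 gives $\mathbb E\|\psi(J)-\mathbb EZ\|\le18\phi(n)$, which proves the first claim.

**Step 2: Concentration.** Given $J$, the variable $W$ has bounded differences $B$ in the $n$ queries.

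Let $H(J)=\mathbb E[W\mid J]$, and consider two label vectors that differ in one coordinate. By Step 1, the two conditional laws of $Z$ are laws of sums of $n$ independent vectors in $[0,B]^\Theta$, and $n-1$ of the summands can be matched in law. Coupling the matched summands to be equal shows that $H$ also has bounded differences $B$.

Apply (F3) first given $J$, and then to $H$. This gives $\log\mathbb Ee^{z(W-\mathbb EW)}\le z^2nB^2/4$. The Chernoff bound finishes the proof. ∎

### B.3 Derivation of Theorem 2

**Step 1: Removing the accounts.** Lemma 8 with all $a_{j,s}=1$ proves part 1. Let $\Delta_\infty=\|L_\infty-\mathcal E\|$. Jensen's inequality and the triangle inequality give

$$
\Delta_\infty\le\mathbb E[\Delta\mid\text{table}]\le\Delta_\infty+\eta. \tag{3}
$$

**Step 2: Evaluating the weights.** Put $\lambda_j=T\mu_j$ and $w_{j,s}=p_{j,s}/T$. Since $\sum_sp_{j,s}=\lambda_j$, we have $\sum_sw_{j,s}=\mu_j$. Hence $L_\infty-\mathcal E=\sum_{j,s}w_{j,s}b_j(\epsilon_{j,s})$, and (F1) gives

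$$
\tfrac12\Psi(w)\le\mathbb E\Delta_\infty\le2\Psi(w).
$$

For the upper bound, $p_{j,s}\le\min\{1,\lambda_j\}\le2\lambda_j/r_j$. So $w_{j,s}\le2\mu_j/r_j$, and Lemma 6(2) gives $\Psi(w)\le2\mathfrak S(r)$.

For the lower bound, let $X\sim\mathrm{Bin}(T,\mu_j)$. We have $\min\{x,r_j\}\ge x-x^2/(4r_j)$ and $\mathbb EX^2\le\lambda_j(1+\lambda_j)\le2r_j\lambda_j$. Therefore

$$
\sum_{s\le r_j}p_{j,s}=\mathbb E\min\{X,r_j\}\ge\lambda_j/2 .
$$

Lemma 6(1) gives $\Psi(w)\ge\mathfrak S(r)/2$. Combining these bounds,

$$
\tfrac14\mathfrak S(r)\le\mathbb E\Delta_\infty\le4\mathfrak S(r). \tag{4}
$$

Together, (3) and (4) prove part 2.

**Step 3: Tails.** Changing $\epsilon_{j,s}$ changes $\Delta_\infty$ by at most $Bw_{j,s}$. Moreover, $\sum_{j,s}w_{j,s}^2\le\sum_j2\mu_j^2/r_j=2/n_*$. By (F3), each one-sided deviation of $\Delta_\infty$ from its mean exceeds $B\sqrt{\log(1/\delta)/n_*}$ with probability at most $\delta$.

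By Lemma 8 with $y=KT\mathcal E$, each one-sided deviation of $\Delta$ from $\mathbb E[\Delta\mid\text{table}]$ exceeds $B\sqrt{\log(1/\delta)/(KT)}$ with probability at most $\delta$. A union bound, with (3) and (4), proves part 3.

**Step 4: The remainder under (Lip).** The value of $\eta$ entered only through part 1, so it suffices to prove part 1 with the second value. Fix the table, and let $\widehat w_{j,s}$ be the fraction of requests in cell $(j,s)$. Then $KT\widehat w_{j,s}\sim\mathrm{Bin}(K,p_{j,s})$. By (Lip), $\|F(q,\epsilon)-g_j(\epsilon)\|\le2\rho$ for $q$ in bucket $j$. Hence

$$
\mathbb E\|L-L_\infty\|\le2\rho+B\sum_{j,s}\mathbb E|\widehat w_{j,s}-w_{j,s}|
\le2\rho+\frac B{T\sqrt K}\sum_{j,s}\sqrt{p_{j,s}(1-p_{j,s})}.
$$

We claim that $\sum_s\sqrt{p_{j,s}(1-p_{j,s})}\le7\sqrt{\lambda_j}$. Drop the index $j$.

If $\lambda\le1$, then $p_s\le\lambda^s/s!\le\lambda/s!$, and $\sum_{s\ge1}(s!)^{-1/2}<3$.

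If $\lambda>1$, then $\mathbb E(X-\lambda)^4\le\lambda+3\lambda^2\le4\lambda^2$. Markov's inequality gives

$$
p_s(1-p_s)\le\Pr\{|X-\lambda|\ge|s-\lambda|\}\le\min\{1,\,4\lambda^2/(s-\lambda)^4\}.
$$

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. So the sum of square roots is at most $1+4\sqrt{2\lambda}\le7\sqrt\lambda$, which proves the claim.

Finally, $\sum_j\sqrt{\lambda_j}\le\sqrt{NT}$. This gives $\eta=2\rho+7B\sqrt{N/(KT)}$. ∎

## Appendix C. Proof of Corollary 3

**Step 1: Upper bounds.** Let $n=\lfloor n_*\rfloor$. The coefficients $nu^r_{j,s}$ have sum $n$, and their squares have sum $n^2/n_*\le n$. Each $b_j(\epsilon)$ is a difference of two admissible vectors, so Lemma 5(3) gives $\mathfrak S(r)\le6\overline{\mathfrak R}_n$. Theorem 2 now gives the upper bound in part 1. The upper bound in part 2 follows from $n\ge n_*/2$ and $24\sqrt2+20<54$.

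**Step 2: Lower bounds.** Lemma 6(3), applied to $u^r$, gives

$$
\mathfrak S(r)\ge\frac{\gamma}{\sqrt{2(T+N)}},\qquad \mathfrak S(r)\ge\frac{\gamma_0}{\sqrt{2n_*}}.
$$

By Theorem 2, $\mathbb E\Delta$ is at least a quarter of each right side.

For the bound in terms of $KT$, note that $\mathbb E[L\mid J,\text{table}]=\sum_{j,s}\widehat w_{j,s}g_j(\epsilon_{j,s})$. The weights $\widehat w$ depend only on $J$ and have at most $KT$ nonzero entries. Jensen's inequality, (F1) and Lemma 6(3) give

$$
\mathbb E[\Delta\mid J]\ge\tfrac12\Psi(\widehat w)\ge\frac1{2\sqrt{2KT}}\sum_{j,s}\widehat w_{j,s}\gamma_j(\theta).
$$

Since $\mathbb E\sum_s\widehat w_{j,s}=\mu_j$, we obtain $\mathbb E\Delta\ge\gamma/(2\sqrt{2KT})$. Both lower bounds follow, because $\gamma\ge\gamma_0$ and $4\sqrt2<6$.

**Step 3: Centers.** Under (Lip), the variable $Y=g_j(\epsilon)(\theta)-F(c_j,\epsilon)(\theta)$ satisfies $|Y|\le\rho$. Thus $\mathbb E|Y-\mathbb EY|\le(\mathbb EY^2)^{1/2}\le\rho$. Each $\gamma_j(\theta)$ therefore changes by at most $\rho$, which proves part 3.

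**Step 4: Refinement.** Use primes for quantities defined from $h'$. Suppose bucket $j$ splits into the buckets $i\in I_j$, and put $m_j=\sum_{i\in I_j}r_i'$. The mass condition gives $r_i'\le2T\mu_i'$, so $r_j\le m_j\le2r_j$.

In the sum defining $\mathfrak S'(r')$, permute the $m_j$ i.i.d. sign-noise pairs belonging to each $I_j$. This preserves the law of the sum. Since $\sum_{i\in I_j}\mu_i'b_i'=\mu_jb_j$, the average over all such permutations is the sum defining $\mathfrak S(m)$. Jensen's inequality and Lemma 6(1) give $\mathfrak S'(r')\ge\mathfrak S(m)\ge\mathfrak S(r)/2$. ∎

## Appendix D. Proof of Theorem 4

### D.1 The Depth Reached by Many Accounts

> **Lemma 9.** For i.i.d. queries, let $M_j=\max_kn_{k,j}$. Then
> $$\lambda_j\le2d_jp_{j,1},\qquad \mathbb EM_j\le6d_j,\qquad d_j\le2\lambda_j+2+\tfrac14\log K.$$

*Proof.* Drop the index $j$, let $X\sim\mathrm{Bin}(T,\mu)$, and set $p_0=1$.

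We first check that $p_{s+1}/p_s$ is nonincreasing on $0\le s\le T$. This is immediate if $\mu=1$. Otherwise, the masses $\pi_s=\Pr\{X=s\}$ have decreasing successive ratios. So $p_s/\pi_s=\sum_{l\ge0}\pi_{s+l}/\pi_s$ is nonincreasing, and hence so is $p_{s+1}/p_s=1-\pi_s/p_s$.

By the definition of $d$, we have $p_{d+1}\le p_1/\kappa$. Monotonicity of the ratios then gives $p_{1+ld}\le p_1\kappa^{-l}$ for all $l\ge0$. Group the depths into blocks of length $d$, and use $\kappa\ge2$ and $K\le\kappa^4$:

$$
\lambda=\sum_{s\ge1}p_s\le2dp_1,\qquad
\mathbb EM\le\sum_{s\ge1}\min\{1,Kp_s\}\le d\sum_{l\ge0}\min\{1,\kappa^{4-l}\}\le6d .
$$

The same monotonicity, followed by Markov's inequality for $e^X$, gives

$$
\frac1\kappa\le\frac{p_d}{p_1}\le\frac{p_{d-1}}{p_0}\le e^{(e-1)\lambda-(d-1)}.
$$

Hence $d\le1+2\lambda+\log\kappa\le2\lambda+2+\frac14\log K$. ∎

This proves the stated range of $d_j$.

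### D.2 Lower Bounds

For i.i.d. queries, take $M_j$ from Lemma 9 and set $m_j=12d_j$. For adaptive queries, set $M_j=T$ and $m_j=2T$. In both cases, no request in bucket $j$ has depth above $M_j$, and $\mathbb EM_j\le m_j/2$.

**Step 1: A random teacher.** Fix $G\in\mathcal G$, and define $g_j$, $b_j$, $\Psi$ and $\mathfrak S$ from $G$. Since $\nu$ is atomless, there are measurable maps $U_j$ from the noise space to $[m_j]$ that send $\nu$ to the uniform law.

Draw a pool $(e_{j,i})_{j\le N,\,i\le m_j}$ i.i.d. from $\nu$, independently of everything else. Define

$$
G^e(q,\epsilon)=G(q,e_{j,U_j(\epsilon)}),\qquad j=h(q).
$$

By closedness, $G^e\in\mathcal G$ for every pool. Its risk vector is

$$
\mathcal E_{G^e}=\sum_j\frac{\mu_j}{m_j}\sum_{i\le m_j}g_j(e_{j,i}).
$$

**Step 2: Unobserved pool entries.** Let $O=\{(j,U_j(\epsilon_{j,s})):j\le N,\ s\le M_j\}$. This set is independent of the pool. A union bound gives $\Pr\{(j,i)\in O\}\le\mathbb EM_j/m_j\le1/2$.

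Condition on the seed table, on the distiller's randomness (including the queries in the i.i.d. case), and on the pool entries indexed by $O$. Every response uses an entry indexed by $O$. By induction over the requests, the whole interaction is determined, and so is $\widehat{\mathcal E}$.

The remaining pool entries are still i.i.d. from $\nu$. By the second inequality of (F1), the conditional mean of $\|\widehat{\mathcal E}-\mathcal E_{G^e}\|$ is at least $\frac12\Psi(u^m\mathbf 1_{O^c})$.

**Step 3: Averaging.** Convexity and monotonicity of $\Psi$ give

$$
\mathbb E\|\widehat{\mathcal E}-\mathcal E_{G^e}\|\ge\tfrac12\Psi\big(\mathbb E[u^m\mathbf 1_{O^c}]\big)\ge\tfrac14\mathfrak S(m).
$$

The worst-case error over $\mathcal G$ is at least this average. Lemma 6(1) gives $\mathfrak S(12d)\ge\mathfrak S(d)/12$ and $\mathfrak S(2\mathbf T)\ge\mathfrak S(\mathbf T)/2$. Taking the supremum over $G$ proves both lower bounds.

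The explicit forms follow from Lemma 6(3), with $D=NT$ for adaptive queries and $D=\sum_jd_j\le2T+2N+\frac14N\log K$ for i.i.d. queries.

### D.3 Upper Bounds

**I.i.d. queries.** The distiller knows $h$, so it knows the cell of each request. It gives a request in cell $(j,s)$ the weight

$$
\omega_{j,s}=\frac{\lambda_j}{d_jp_{j,s}}\quad\text{if }s\le d_j,
$$

and weight zero otherwise. By Lemma 9 and the definition of $d_j$, we have $\omega_{j,s}\le2\kappa$. Let $\widehat{\mathcal E}$ be the weighted sum of the observed loss vectors, divided by $KT$. Then

$$
\mathbb E[\widehat{\mathcal E}\mid\text{table}]=\sum_j\frac{\mu_j}{d_j}\sum_{s\le d_j}g_j(\epsilon_{j,s}).
$$

By (F1), this vector is at expected distance at most $2\mathfrak S(d)$ from $\mathcal E_G$. By Lemma 8 with $a_{j,s}=\omega_{j,s}/(2\kappa)$, it is at expected distance at most $40\kappa\overline{\mathfrak R}_{KT}$ from $\widehat{\mathcal E}$.

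**Adaptive queries.** Assign $K_j=\lceil K\mu_j/2\rceil$ accounts to bucket $j$. This is possible because $\sum_jK_j\le K/2+N\le K$. Each of these accounts submits $T$ independent queries from $P_j$. Let $\widehat{\mathcal E}$ be the sum of the loss vectors, with weight $\mu_j/(K_jT)\le2/(KT)$ in bucket $j$.

Given the table, the at most $KT$ terms are independent, and their sum has mean $\sum_j(\mu_j/T)\sum_{s\le T}g_j(\epsilon_{j,s})$. By (F1), this mean is at expected distance at most $2\mathfrak S(\mathbf T)$ from $\mathcal E_G$. By (F1) and Lemma 5(1), it is at expected distance at most $4\overline{\mathfrak R}_{KT}$ from $\widehat{\mathcal E}$.

Neither estimator uses knowledge of $G$. Taking the supremum over $G\in\mathcal G$ completes the proof. ∎
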